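# When Is Distillation Strongly Monotone?

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear knowledge distillation, an extra training example never increases the angle between student and teacher. This property, *strong monotonicity*, has been proposed as an explanation of distillation and as a design principle for new algorithms. We ask which students have it, and for which data it extends from the angle to the transfer risk. Among students that fit the soft labels and ignore the order of the examples, the strongly monotone ones form an explicit $d$-parameter family: they are exactly the infinite-depth limits of linear networks. For the risk we prove a rigidity theorem. In dimension $d\ge4$, such a student can have strongly monotone risk if and only if the inputs are distributed, up to length and sign, like a centered Gaussian. For every other input density, and every sample size from $2$ to $d-2$, the next example harms every such student with probability bounded away from zero, even if the student knows the distribution.

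## 1 Introduction

In 2019, Phuong & Lampert isolated an unusual feature of knowledge distillation (Hinton et al., 2014). A linear student trained by gradient flow from zero learns the projection of the teacher's weight vector onto the span of the data. Its angle to the teacher therefore cannot grow when examples are added, whatever those examples are. They named this *strong monotonicity* and listed it, next to *data geometry* and *optimization bias*, as one of three reasons why distillation works. They also suggested using it to design new algorithms.

Their analysis leaves two gaps. It does not say whether there are other strongly monotone students to design. It also treats the angle as a proxy for the transfer risk, and does not say when the risk itself is monotone. If the risk of gradient descent fails to be monotone on some distribution, one might hope to repair it with a regularizer, a preconditioner or an architecture adapted to that distribution.

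We settle both points by considering all students at once. Our main results are: **1) We classify the strongly monotone students.** Those that fit the soft labels are the linear networks of infinite depth, and every other one is dominated by such a network. **2) We characterize the data on which the risk can be strongly monotone.** They are the angularly Gaussian distributions. Whitening is thus the only repair that ever works. We assume that the inputs have a density, with no smoothness, moment or support conditions.

## 2 Related Work

Our starting point is Lemma 1 of Phuong & Lampert (2019), which proves monotonicity of the angle for one student. Ji & Zhu (2020) carried the angle-based analysis over to wide networks. We know of no earlier converse, for either the student or the data.

Most work on monotone learning concerns the risk averaged over training sets. Empirical risk minimization can violate this notion (Loog et al., 2019), but consistent monotone rules exist (Pestov, 2022), and any classification algorithm can be converted into a monotone one (Bousquet et al., 2022). Viering et al. (2020) and Mhammedi (2021) give high-probability guarantees by holding on to an earlier model until it is safe to switch. These constructions need not fit all the data. Our theorem describes what is possible along individual learning curves when the student must fit.

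For the squared loss, Azulay et al. (2021) and Shachaf et al. (2021) found what linear networks learn from a non-vanishing initialization. The latter also computed the infinite-depth limit for a fixed initial predictor, which is the case $\|u\|=1$ of our family. The new point here is that these limits are monotone and that nothing else is.

In spirit, our classification follows Csiszár's (1991) axiomatic treatment of least squares. Our rigidity theorem is a relative of Kakutani's (1939) characterization of Euclidean space by contractive projections, and of Busemann's (1955) characterization of constant curvature by flat bisectors. We cannot apply those results, because we obtain only one family of flat bisectors, in a metric that may be degenerate.

## 3 Background: Students and Monotonicity

Inputs are drawn i.i.d. from a distribution $P_x$ with a density on $\mathbb R^d$. The teacher $w_*$ supplies soft labels $\sigma(w_*\cdot x_i)$, or equivalently the logits $y_i=w_*\cdot x_i$. We write $T_n=\{(x_i,y_i)\}_{i\le n}$ for the transfer set and $X$ for its data matrix. Let $Q$ be the orthogonal projection onto $\mathrm{span}(X)^\perp$. Gradient flow from zero learns $\hat w=(I-Q)w_*$.

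The *transfer risk* of $w$ is $D(w,w_*)$, where
$$D(v,w)=\mathbb P_{x\sim P_x}[(v\cdot x)(w\cdot x)<0].$$
This is a continuous pseudometric on nonzero vectors, and $D(v,-w)=1-D(v,w)$. It is additive along arcs: $D(w,w')=D(w,v)+D(v,w')$ if $v\neq 0$ is a positive combination of $w$ and $w'$. We denote the angle between two vectors by $\alpha\in[0,\pi]$. For $\hat w$ and $w_*$, it equals the unsigned angle used by Phuong & Lampert.

The *angular law* $\mu$ of $P_x$ is the law of $\pm x/\|x\|$ with a fair random sign. We call $P_x$ *angularly Gaussian* if it has the same angular law as $N(0,\Sigma)$ for some $\Sigma\succ0$. Equivalently, $\mu$ has density proportional to $(z^\top\Sigma^{-1}z)^{-d/2}$ (Tyler, 1987). For such data, $D=\alpha/\pi$ in the *whitened coordinates* $\Sigma^{-1/2}x$ and $\Sigma^{1/2}w$. The *marginal* of $P_x$ on a subspace is the law of the orthogonal projection of $x$ onto it.

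A *student* $A$ is a Borel map from transfer sets to unit vectors that ignores the order of the examples. It may depend on $P_x$ in any way. It *fits* $T$ if it reproduces the logits up to temperature, that is, $X^\top A(T)=cy$ for some $c\ge0$. Every nonzero minimizer of the distillation loss fits after normalization.

Draw $w_*\sim N(0,I)$ independently of the inputs, and define the *defect*
$$\Delta_n(A)=\mathbb E\big[\big(D(A(T_{n+1}),w_*)-D(A(T_n),w_*)\big)_+\big].$$
The student is *risk-monotone at $n$* if $\Delta_n(A)=0$. This says that, for almost every teacher, the next example almost surely does no harm. Any teacher distribution with a positive density gives the same notion. The student is *angle-monotone at $n$* if the same holds with $\alpha/\pi$ in place of $D$.

Finally, a *free sequence* is an i.i.d. sequence of pairs $(x_i,y_i)\sim P_x\otimes N(0,1)$. For $k\le d$, the law of any $k$ of its terms has the same null sets as the law of $T_k$. Almost sure statements about $T_k$ therefore hold simultaneously for all $k$-subsets of a free sequence.

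## 4 Monotonicity Properties of Linear Distillation

Section 4.1 turns the inequality that defines monotonicity into an equality. Section 4.2 uses this to classify the students, and Sections 4.3 and 4.4 use it to classify the data.

### 4.1 What Must a Monotone Student Preserve?

If $\theta$ is orthogonal to all inputs, the labels are consistent with teachers pointing almost along $\theta$, and with teachers pointing almost along $-\theta$. Moving closer to one means moving away from the other, so a monotone student can do neither. We state this for sequences of students, which will give a uniform bound later.

**Lemma 1 (Conservation).** *Let $1\le n\le d-2$, and let $\rho$ be $D$ or $\alpha/\pi$. Let $A_1,A_2,\dots$ be students whose defects at $n$, measured with $\rho$, have a finite sum. Then almost surely, for every $n$-subset $T\subset T_{n+1}$ and every nonzero $\theta\perp x_1,\dots,x_{n+1}$,*
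$$\rho(A_k(T_{n+1}),\theta)-\rho(A_k(T),\theta)\to0\qquad(k\to\infty).$$
*In particular, for a student with zero defect this difference is zero.*

*Proof.* Call the difference $e_k(\theta)$. By exchangeability and order invariance, $\sum_k\mathbb E[e_k(w_*)_+]<\infty$ for each choice of $T$. Hence $w_*$ almost surely lies in the cone $K=\{v\neq 0:\limsup_k e_k(v)\le0\}$.

This cone depends only on the transfer set. It is closed in $\mathbb R^d\setminus\{0\}$, because $|e_k(v)-e_k(v')|\le2\rho(v,v')$. Given $T_{n+1}$, the teacher has full support in $\hat w+\mathrm{span}(X)^\perp$. So $K$ contains $\hat w+t\theta$ for all $t\ne0$, and therefore contains $\pm\theta$. The claim follows from $e_k(-\theta)=-e_k(\theta)$. ∎

### 4.2 Which Students Are Strongly Monotone?

For $u\in\mathbb R^d$ and a transfer set with $\hat w\neq0$ and $\|Qu\|\le1$, define
$$A_u(T)=Qu+\sqrt{1-\|Qu\|^2}\;\frac{\hat w}{\|\hat w\|}.\tag{1}$$
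The student of Phuong & Lampert is $A_0$. In general, the direction of $u$ is a prior guess of the teacher, and its length is the confidence placed in the guess.

**Theorem 1 (Classification of students).**

*(a) If $T_-\subset T_+$ and $A_u(T_-)$ is defined, then $\alpha(A_u(T_+),w_*)\le\alpha(A_u(T_-),w_*)$.*

*(b) Let $A$ be angle-monotone at some $n$ with $1\le n\le d-2$. There is a unique $u\in\mathbb R^d$ such that almost surely, for $T=T_n$ and $T=T_{n+1}$,*
$$QA(T)=Qu\qquad\text{and}\qquad\alpha(A_u(T),w_*)\le\alpha(A(T),w_*).$$
*On this event, $A(T)=A_u(T)$ whenever $A$ fits $T$. If $\mu$ has full support, then $\|u\|\le1$. If $A$ is angle-monotone at every $n$, then $u$ does not depend on $n$.*

*Proof sketch.* Part (a) is the Cauchy–Schwarz inequality. For (b), attach to each transfer set the affine subspace $A(T)+\mathrm{span}(X)$. By Lemma 1, two such subspaces meet if the transfer sets differ in one example. For $n=1$ we obtain pairwise intersecting lines in general directions, and these must pass through one point $u$. The general case follows by induction. ∎

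Formula (1) also arises from training. Consider a deep linear student $w^\top=W_N\cdots W_1$ with a balanced initialization, $W_{j+1}^\top W_{j+1}=W_jW_j^\top$. Choose it so that $w(0)=\|u\|^{N-1}u$. Then $\|u\|$ is the initial scale of each layer.

**Theorem 2 (Infinite depth).** *Let $X$ have full rank, $u\notin\mathrm{span}(X)$ and $\hat w\neq0$. Gradient flow on the cross-entropy distillation loss converges to the unique solution $w_N$ of*
$$w_N=\hat w+\|w_N\|^{1-1/N}Qu.\tag{2}$$
*If $\|Qu\|\le1$, then $w_N/\|w_N\|\to A_u(T)$ as $N\to\infty$. For finite $N$ and $u\ne0$, the student $w_N/\|w_N\|$ is not angle-monotone at any $n$ with $1\le n\le d-2$.*

Shachaf et al. (2021) obtained (2) for the squared loss, assuming convergence of the loss. Theorems 1 and 2 show that strong monotonicity holds in the limit of vanishing initialization and in the limit of infinite depth, and fails in between. Full proofs are in the Supplementary Material.

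### 4.3 Which Data Make the Risk Monotone?

For angularly Gaussian data, the risk is an angle after whitening, so Theorem 1 applies to it. Our main result rules out all other data.

**Theorem 3 (Rigidity of the data).** *Let $P_x$ have a density and not be angularly Gaussian. For each $n$ with $2\le n\le d-2$ there is a constant $c=c(P_x,n)>0$ such that*
$$\Delta_n(A)\ge c$$
*for every student $A$ that almost surely fits $T_n$. The same holds for $n=1$ if $d\ge3$ and $\mu$ has full support.*

Risks lie in $[0,1]$, so the next example strictly increases the risk with probability at least $c$. Nothing is assumed about what the student does with $n+1$ examples.

The upper limit on $n$ is sharp, since $A_0$ has zero risk once it sees $d$ examples. Some condition like fitting is also needed, since a constant student has zero defect.

**Corollary 1.** *Let $d\ge4$, and let $A$ almost surely fit transfer sets of every size. Then $A$ is risk-monotone at every $n\ge1$ if and only if $P_x$ is angularly Gaussian and, in whitened coordinates, $A=A_u$ almost surely for some $\|u\|\le1$.*

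*Proof.* For necessity, apply Theorem 3 with $n=2$, whiten, and apply Theorem 1(b). For $n\ge d$, fitting already forces $A=w_*/\|w_*\|=A_u$. Sufficiency is Theorem 1(a). ∎

### 4.4 Proof of Theorem 3

The proof rests on two characterizations of angularly Gaussian distributions. Both are proved in full in the Supplementary Material.

**Proposition 1.** *Consider a distribution with a density on $\mathbb R^m$, $m\ge3$. Suppose that each unit vector $z$ is assigned a unit vector $w(z)$ with $z\cdot w(z)\ge0$, such that*
$$D(w(z),\theta)=D(w(z'),\theta)\qquad\text{whenever }z'\ne\pm z\text{ and }0\neq\theta\perp z,z'.\tag{3}$$
*Then the distribution is angularly Gaussian.*

*Proof sketch.* By (3), the distances $D(w(z),\cdot)$ on the hyperplanes $z^\perp$ patch together into one function $\phi$. A fixed-point argument shows that for *every* $w$, the function $D(w,\cdot)$ agrees with $\phi$ on some hyperplane. The normal of that hyperplane is, up to a linear term, a locally monotone function of $w$. It is therefore differentiable almost everywhere. Differentiating shows that $D$ is infinitesimally Euclidean at almost every point, which determines the angular density. ∎

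**Proposition 2.** *Consider a distribution $P$ with a density on $\mathbb R^k$, $k\ge4$. If its marginal on $x^\perp$ is angularly Gaussian for $P$-almost every $x$, then $P$ is angularly Gaussian.*

*Proof of Theorem 3.* Suppose that no such $c$ exists. Choose students $A_k$ that fit $T_n$ and have summable defects. Take a free sequence and set $V=\{x_1,\dots,x_{n-1}\}^\perp$, so that $\dim V\ge3$. Let $\Pi$ be the projection onto $V$. For $j\ge n$, let $T^j$ consist of the first $n-1$ examples and the $j$-th.

*The marginal on $V$ charges every nonempty open symmetric cone $C\subset V$.* For $n=1$ this is assumed. For $n\ge2$, the point $x_1$ is almost surely a Lebesgue density point of the set where the density of $P_x$ is positive. Since $\Pi x_1=0$, the set $\Pi^{-1}C$ fills a fixed positive fraction of every ball around $x_1$. Hence it has positive probability.

Put $z_j=\operatorname{sgn}(y_j)\,\Pi x_j/\|\Pi x_j\|$. It follows that, almost surely, every unit vector $z\in V$ is the limit of $z_j$ along some sequence of indices with $\|x_j\|/|y_j|\to0$. Fix a realization with this property, on which also each $A_k$ fits each $T^j$ and Lemma 1 applies to each $T^j\cup T^l$, $j\neq l$.

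*First limit: $k\to\infty$.* Along a diagonal subsequence, $A_k(T^j)$ converges to a unit vector $w_j$ for every $j$. Lemma 1 gives
$$D(w_j,\theta)=D(w_l,\theta)\qquad\text{for all nonzero }\theta\in V\text{ with }\theta\perp z_j,z_l.\tag{4}$$
Fitting passes to the limit. Thus $x_i\cdot w_j=c_jy_i$ for $i<n$ and for $i=j$, where $0\le c_j\le\|x_j\|/|y_j|$. Let $b\in V^\perp$ solve $x_i\cdot b=y_i$ for $i<n$. Then
$$(I-\Pi)w_j=c_jb,\qquad \|\Pi x_j\|\;z_j\cdot w_j=c_j\big(|y_j|-\operatorname{sgn}(y_j)\,x_j\cdot b\big).\tag{5}$$

*Second limit: large labels.* For each unit $z\in V$, choose indices along which $z_j\to z$, $\|x_j\|/|y_j|\to0$ and $w_j$ converges. Call the limit $w(z)$. By (5), $w(z)\in V$ and $z\cdot w(z)\ge0$.

If $z'\neq\pm z$, the subspaces in (4) converge to $V\cap\{z,z'\}^\perp$ along the chosen indices. Continuity of $D$ then yields (3) on $V$. By Proposition 1, the marginal on $V$ is angularly Gaussian. This holds for almost all $x_1,\dots,x_{n-1}$.

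*Return to $\mathbb R^d$.* Let $V_i=\{x_1,\dots,x_i\}^\perp$. Given $x_1,\dots,x_i$, the space $V_{i+1}$ is the orthogonal complement in $V_i$ of a sample from the marginal on $V_i$. Moreover, $\dim V_i\ge4$ for $i\le n-2$. Apply Fubini's theorem and Proposition 2 for $i=n-2,\dots,0$ in turn. We find that $P_x$ is angularly Gaussian, a contradiction. ∎

## 5 How Are the Three Factors Related?

Corollary 1 shows that the three factors of Phuong & Lampert are not independent. Strong monotonicity of the risk determines the other two.

### 5.1 Data Geometry

A margin gives the fastest rates in their risk bound. However, a distribution with a margin around some hyperplane is never angularly Gaussian. Neither is the uniform distribution on $[-1,1]^d$, whose angular density is proportional to $\|z\|_\infty^{-d}$. On such data, no fitting student is risk-monotone for almost all teachers.

Theorem 3 has to range over teachers, since a student tailored to one teacher could simply output it. For the gradient-flow student, we can also treat a single teacher.

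**Proposition 3 (One teacher).** *Fix $w_*\ne0$, let $\mu$ have full support, and let $1\le n\le d-2$. The risk of $A_0$ almost surely does not increase from $T_n$ to $T_{n+1}$ if and only if $\mu$ is invariant under the orthogonal maps that fix $w_*$.*

The synthetic tasks on which Phuong & Lampert compare monotonicity with risk have exactly this symmetry.

### 5.2 Optimization Bias

Used as a design principle, strong monotonicity leaves one choice open, namely the vector $u$. This choice provides a safe warm start. If $\|u\|=1$, the proof of Theorem 1(a) gives $\alpha(A_u(T),w_*)\le\alpha(u,w_*)$ whenever $A_u(T)$ is defined.

Monotonicity also forces an invariance that we did not ask for. Formula (1) is unchanged when the teacher is multiplied by a positive constant, so a monotone fitting student cannot use the teacher's temperature. A warm-started network of finite depth does use it, through the factor $\|w_N\|^{1-1/N}$ in (2). This is why it fails to be monotone.

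### 5.3 Strong Monotonicity

Our results have three limitations. First, they concern individual learning curves, and a student with a positive defect may still improve on average. Second, the constant in Theorem 3 comes from compactness, and we have no estimate for it. Third, the proofs use order invariance, which holds for full-batch training but not for online algorithms.

## 6 Conclusion

We have determined a) *all strongly monotone students that fit the soft labels*, b) *the training procedure that produces them*, and c) *all input densities on which their risk can be strongly monotone*. For the angle, the property singles out linear networks of infinite depth. For the risk, it characterizes angularly Gaussian data. An extension to nonlinear distillation on general data should therefore aim at an approximate form of monotonicity. A natural first step is to bound the smallest possible defect in terms of the distance of $P_x$ from the angularly Gaussian family.

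# Supplementary Material

## A Standard Facts

**(F1) Spherical transforms** (see Rubin, 2015). On the unit sphere of $\mathbb R^k$, $k\ge2$, the kernel $|\theta\cdot z|^p$ with $p>-1$ multiplies spherical harmonics of degree $2j$ by
$$c_{p,k}\prod_{i=0}^{j-1}\frac{p-2i}{p+k+2i},\qquad c_{p,k}>0.$$
Taking $p=1$ shows that an even integrable function $g$ is determined by $\theta\mapsto\int|\theta\cdot z|\,g(z)\,dz$. Differentiating at $p=0$ shows that $g$ is constant if $\int\log|\theta\cdot z|\,g(z)\,dz$ is constant. An odd integrable function $g$ is determined by its hemispherical transform $\int\operatorname{sgn}(\theta\cdot z)\,g(z)\,dz$.

**(F2) Monotone maps** (Mignot, 1976). A map $f$ from an open ball of $\mathbb R^m$ to $\mathbb R^m$ with $(f(v)-f(w))\cdot(v-w)\ge0$ for all $v,w$ is differentiable almost everywhere.

**(F3) Null sets** (see Serrin & Varberg, 1969). If a real function $\tau$ has derivative zero on a set $E$, then $\tau(E)$ is null. Absolutely continuous functions map null sets to null sets. If $s$ is absolutely continuous and $s(E)$ is null, then $s'=0$ almost everywhere on $E$.

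## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (a) Let $v=w_*/\|w_*\|$. Then
$$\cos\alpha(A_u(T),v)=Qu\cdot Qv+\sqrt{1-\|Qu\|^2}\sqrt{1-\|Qv\|^2}.$$
Write $Q_-=Q_++E$, where $E$ is an orthogonal projection with $EQ_+=0$. We have $1-\|Q_+u\|^2=(1-\|Q_-u\|^2)+\|Eu\|^2$, and likewise for $v$. By Cauchy–Schwarz,
$$\sqrt{1-\|Q_+u\|^2}\sqrt{1-\|Q_+v\|^2}\ \ge\ \sqrt{1-\|Q_-u\|^2}\sqrt{1-\|Q_-v\|^2}+Eu\cdot Ev.$$
Adding $Q_+u\cdot Q_+v$ to both sides proves the claim.

(b) Lemma 1 for the angle says that, almost surely,
$$A(T_{n+1})-A(T)\in\mathrm{span}(x_1,\dots,x_{n+1})\quad\text{for every $n$-subset }T\subset T_{n+1}.\tag{6}$$
Take a free sequence. Almost surely, any $d$ of its inputs are linearly independent. For an index set $I$, let $T_I$ be the corresponding examples and $S_I$ the span of their inputs. For $|I|=n$, put $L_I=A(T_I)+S_I$. Call two index sets *neighbors* if one arises from the other by replacing one element. By (6), $L_I$ and $L_{I'}$ meet whenever $I$ and $I'$ are neighbors.

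Suppose that, for some $1\le k\le n$, we have translates $L_I$ of $S_I$ for all $|I|=k$, and that those of neighbors meet. Fix $J$ with $|J|=k-1$. Modulo $S_J$, the sets $L_{J\cup\{j\}}$, $j\notin J$, are pairwise intersecting lines. Any three of them have independent directions, since $k+2\le d$. Three pairwise intersecting lines are coplanar or concurrent, so all these lines pass through one point.

The preimage of that point is a translate $L_J$ of $S_J$ contained in every $L_{J\cup\{j\}}$. If $J$ and $J'$ are neighbors, then $L_J$ and $L_{J'}$ are nonparallel hyperplanes of $L_{J\cup J'}$, so they meet. We may thus descend to $L_\emptyset=\{u\}$, a point that lies in every $L_I$.

The spaces $S_I$, with $I$ ranging over the $n$-subsets of any $n+1$ indices, intersect in $\{0\}$. Hence $u$ is determined by the first $n+1$ examples, and also by the next $n+1$. These are independent, so $u$ is almost surely constant. This gives $QA(T)=Qu$ for $T=T_n$, and by (6) for $T=T_{n+1}$.

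A fixed nonzero vector almost surely avoids the span of fewer than $d$ inputs. So either of the two identities determines $u$. This proves uniqueness, and shows that consecutive values of $n$ share the same $u$.

Now $A(T)=Qu+b$, with $b\in\mathrm{span}(X)$ and $\|b\|^2=1-\|Qu\|^2$. Since $b\cdot w_*=b\cdot\hat w\le\|b\|\|\hat w\|$, the student $A_u$ is at least as close to $w_*$ as $A$. If $A$ fits $T$, then $b$ is a nonnegative multiple of $\hat w$, so $A(T)=A_u(T)$.

Finally, suppose that $\mu$ has full support. With positive probability, the normalized inputs are, up to sign, as close as we like to an orthonormal system in $u^\perp$. Then $Qu$ is close to $u$, and $\|Qu\|\le1$ gives $\|u\|\le1$. ∎

*Proof of Theorem 2.* Let $L$ be the loss, normalized to have minimum zero. Under balancedness (Arora et al., 2018, Claim 2),
$$\dot w=-\|w\|^{2-2/N}\big(I+(N-1)ww^\top/\|w\|^2\big)\nabla L(w).$$
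For $v=\|w\|^{1/N-1}w$, this gives $\dot v=-\|w\|^{1-1/N}\nabla L(w)\in\mathrm{span}(X)$. Since $v(0)=u$, we have $Qv=Qu$ throughout. Consequently $\|w\|=\|v\|^N\ge\|Qu\|^N>0$.

On a sublevel set of $L$, we have $L\le C\|\nabla L\|^2$ and $\|(I-Q)w-\hat w\|^2\le CL$ for some $C$ (Phuong & Lampert, 2019, Supplement A). Since $\dot L\le-\|Qu\|^{2N-2}\|\nabla L\|^2$, the loss decays exponentially and $(I-Q)w\to\hat w$. The norm $r=\|w\|$ is the unique positive root of
$$1=\|(I-Q)w\|^2r^{-2}+\|Qu\|^2r^{-2/N}.\tag{7}$$
It therefore stays bounded and converges, which proves (2) and the uniqueness of its solution.

By (7), the number $b_N=\|\hat w\|/\|w_N\|$ solves $1=b^2+\|Qu\|^2(b/\|\hat w\|)^{2/N}$. The right side increases in $b$, and it tends to $b^2+\|Qu\|^2$ for each $b>0$. So $b_N\to\sqrt{1-\|Qu\|^2}$, which gives the limit $A_u(T)$.

For finite $N$, we have $Qw_N/\|w_N\|=\|w_N\|^{-1/N}Qu$, and $Qu\ne0$ almost surely. By (7), $\|w_N\|$ is strictly increasing in $\|\hat w\|$. So this component depends on the labels, which Theorem 1(b) forbids for an angle-monotone student. ∎

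## C Proof of Proposition 1

For $\theta\neq0$, set $\phi(\theta)=D(w(z),\theta)$, where $z$ is any unit vector orthogonal to $\theta$. This is well defined by (3), because $z$ and $-z$ can be compared through a third vector. Any two vectors $\theta,\theta'$ admit a common $z$, so
$$|\phi(\theta)-\phi(\theta')|\le D(\theta,\theta')\le\phi(\theta)+\phi(\theta').\tag{8}$$
In particular, $\phi$ is continuous. Call a unit vector $z$ a *normal* of $w\neq0$ if $D(w,\cdot)=\phi$ on $z^\perp\setminus\{0\}$. By continuity, this relation between $z$ and $w$ is closed.

**Lemma C.1.** *Every $w\neq0$ has a normal.*

*Proof.* Let $G(z)$ be the set of unit vectors $v$ that have normal $z$ and satisfy $z\cdot v\ge0$. It contains $w(z)$.

We claim that $D(v,v')=0$ for distinct $v,v'\in G(z)$. If $z\cdot v=0$, then $D(v',v)=\phi(v)=D(v,v)=0$, and similarly if $z\cdot v'=0$. Otherwise, $\theta=v/(z\cdot v)-v'/(z\cdot v')$ is a nonzero vector in $z^\perp$, and $v$ is a positive combination of $v'$ and $\theta$. Additivity gives $\phi(\theta)=D(v',v)+\phi(\theta)$, proving the claim.

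Consequently, every element of $C(z)=\operatorname{conv}G(z)$ is a positive multiple of an element of $G(z)$. The graph of $C$ is compact.

Fix a unit vector $w$ and $\delta\in(0,1)$. On the closed unit ball $B$, let $\Psi(y)=\|y\|\,C(y/\|y\|)+\delta y$, with $\Psi(0)=\{0\}$. Kakutani's fixed-point theorem applies on $B\times2B$ to
$$(y,\gamma)\mapsto\{\operatorname{proj}_B(y-\gamma+\delta w/2)\}\times\Psi(y).$$
At a fixed point with $\|y\|=1$, we would have $(\delta w/2-\gamma)\cdot y\ge0$. This is impossible, because $\gamma\cdot y\ge\delta$. So $\|y\|<1$ and $\gamma=\delta w/2$.

Thus $w$ is a positive multiple of $c+\delta z$ for some unit $z$ and $c\in C(z)$. Letting $\delta\to0$ along a convergent subsequence gives $w\in G(z)$ for the limiting $z$. ∎

Next we describe $D$ at small scales. Let $g$ be the even density of the angular law $\mu$. Let $\nu_w$ be the measure with density $g/\|w\|$ on the unit sphere of $w^\perp$, and set
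$$F_w(\theta)=\int|\theta\cdot z|\,d\nu_w(z).$$
For almost every $w$, the measure $\nu_w$ is finite. In that case $F_w$ is invariant under adding multiples of $w$, and is $C^1$ outside $\mathbb Rw$, with $\nabla F_w(\theta)=\int\operatorname{sgn}(\theta\cdot z)\,z\,d\nu_w$. It is a norm on $w^\perp$ unless $\nu_w=0$. Fix a countable dense set $\Xi\subset\mathbb R^m\setminus\{0\}$.

**Lemma C.2.** *For almost every $w$, the following holds for all $\xi\in\Xi$, all $\theta\notin\mathbb Rw$ and all $\theta_t\to\theta$. As $t\downarrow0$,*
$$\frac{D(w+t\xi,w)}t\to F_w(\xi),\qquad\frac{D(w+t\xi,\theta_t)-D(w,\theta_t)}t\to-\xi\cdot\nabla F_w(\theta).$$

*Proof.* Consider a line $w_t=w_0+t\xi$ that misses the origin. The prediction of $w_t$ at $z$ switches at time $\kappa(z)=-(w_0\cdot z)/(\xi\cdot z)$. The spherical gradient of $\kappa$ has norm $\|w_{\kappa(z)}\|/|\xi\cdot z|$. So, for continuous $h$, the coarea formula gives
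$$\int_{\{t<\kappa<t'\}}h\,d\mu=\int_t^{t'}\!\!\int h(z)\,|\xi\cdot z|\,d\nu_{w_r}(z)\,dr.$$
Let $W_t$ be the set on which $w$ and $w+t\xi$ disagree. Apply Lebesgue's differentiation theorem to a countable dense set of functions $h$, and then apply Fubini's theorem. For almost every $w$ and all $\xi\in\Xi$, the measures $t^{-1}\mu|_{W_t}$ converge weakly to $|\xi\cdot z|\,d\nu_w$. Their total masses give the first limit.

For the second limit, note that
$$D(w+t\xi,\theta_t)-D(w,\theta_t)=-\int_{W_t}\operatorname{sgn}(\xi\cdot z)\operatorname{sgn}(\theta_t\cdot z)\,d\mu.$$
The integrand is bounded, and it converges locally uniformly to a continuous function outside $\xi^\perp\cup\theta^\perp$. That set is null for the limiting measure, so the claim follows. ∎

**Lemma C.3.** *For almost every $w$ with $\nu_w\ne0$, the norm $F_w$ on $w^\perp$ is Euclidean.*

*Proof.* By (8), the set $Z=\{\phi=0\}$ is convex and has $D$-diameter zero. Its boundary is null. By Lemma C.2, $\nu_w=0$ almost everywhere in its interior. We may therefore work in the open set $U=\{\phi>0\}$.

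A normal $z$ of $w\in U$ satisfies $z\cdot w\neq0$, since otherwise $\phi(w)=D(w,w)=0$. Choose one normal for each class of vectors at $D$-distance zero, and put $a(w)=z/(z\cdot w)$. The relation of being a normal is closed, so $a$ is locally bounded on $U$.

*Step 1: $a$ is differentiable almost everywhere.* Parameterize a great circle by its angle, as $e(t)$. There is an absolutely continuous nondecreasing function $s$ with $D(e(t),e(t'))=s(t')-s(t)$ for $0\le t'-t\le\pi$. By (8), the function $\psi=s-\phi\circ e$ is also absolutely continuous and nondecreasing.

For $e(t)\in U$, let $\tau(t)\in(t,t+\pi)$ be the zero of $r\mapsto a(e(t))\cdot e(r)$. By the definition of a normal,
$$\psi(\tau(t))=s(t).\tag{9}$$

We claim that for $v,w\in U$ with $a(w)\cdot v>0$ and $a(v)\cdot w>0$,
$$(a(w)\cdot v)(a(v)\cdot w)\le1.\tag{10}$$
If $D(v,w)=0$, the product equals $1$. Otherwise we may rescale so that $w=e(t)$ and $v=e(t')$, with $t<t'<t+\pi$ and $s(t)<s(t')$. Write $\tau_0=\tau(t)$ and $\tau_1=\tau(t')$. Then $\tau_0<\tau_1$ by (9), and $\tau_1<t+\pi$ because $a(v)\cdot w>0$. The product in (10) equals
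$$\frac{\sin(\tau_0-t')\sin(\tau_1-t)}{\sin(\tau_0-t)\sin(\tau_1-t')}=1-\frac{\sin(t'-t)\sin(\tau_1-\tau_0)}{\sin(\tau_0-t)\sin(\tau_1-t')}\le1.$$

With $h=v-w$, inequality (10) reads
$$(a(v)-a(w))\cdot h\ge-(a(w)\cdot h)(a(v)\cdot h).$$
On a small enough ball where $\|a\|\le K$, both positivity conditions hold, so $w\mapsto a(w)+K^2w$ is monotone there. Now apply (F2).

At a point of differentiability, let $M=a'(w)+a(w)a(w)^\top$, where $a'$ is the Jacobian. Differentiating $a(w)\cdot w=1$ shows that the range of $M$ lies in $w^\perp$.

*Step 2: $M\neq0$ for almost every $w\in U$ with $\nu_w\neq0$.* Fix $\xi\in\Xi$ and a line parallel to $\xi$ that misses the origin. Project it radially into a great circle, and let $E$ be the set of parameters at which $M=0$. At those points $a/\|a\|$ has derivative zero, so $\tau'=0$ on $E$.

By (9) and (F3), the set $s(E)=\psi(\tau(E))$ is null, and hence $s'=0$ almost everywhere on $E$. Wherever Lemma C.2 applies, $s'=0$ implies $F_w(\xi)=0$, and so $\nu_w=0$. Fubini's theorem completes the step.

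*Step 3: the gradient of $F_w$ is parallel to a linear field.* Fix $w$ with $\nu_w\neq0$ and $M\neq0$ at which Lemma C.2 applies. We show that
$$\theta\notin\mathbb Rw,\quad M\xi\neq0,\quad\theta\cdot M\xi=0\qquad\Longrightarrow\qquad\xi\cdot\nabla F_w(\theta)=0.\tag{11}$$
By continuity, it suffices to treat $\xi\in\Xi$. Adding a multiple of $w$ to $\theta$ changes neither side, so assume $\theta\perp a(w)$.

The vectors $a(w)$ and $M\xi$ are independent, since only the second is orthogonal to $w$. Hence the span of $a(w)$ and $a(w+t\xi)$ converges to their span. We can thus choose $\theta_t\to\theta$ orthogonal to both $a(w)$ and $a(w+t\xi)$. Then $D(w+t\xi,\theta_t)=\phi(\theta_t)=D(w,\theta_t)$, and Lemma C.2 gives (11).

Let $0\ne\theta\in w^\perp$. If $M^\top\theta=0$, then (11) forces $\nabla F_w(\theta)=0$. This contradicts $\theta\cdot\nabla F_w(\theta)=F_w(\theta)>0$. So $M$ has rank $m-1$.

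Since $m\ge3$, the vectors $\xi$ with $M\xi\neq0$ are then dense in $(M^\top\theta)^\perp$. By (11), $\nabla F_w(\theta)$ is a nonzero multiple of $M^\top\theta$. In particular, $\theta\cdot M^\top\theta\neq0$.

*Step 4: the norm is Euclidean.* Let $H\subset w^\perp$ be a two-dimensional subspace, with orthogonal projection $\Pi_H$ and quarter turn $J$. On $H$, the linear flow $\dot\theta=J\Pi_HM^\top\theta$ preserves $F_w$ and has no nonzero rest point. It is therefore a bounded linear group that acts transitively on the unit circle of $F_w|_H$.

A bounded linear group preserves an inner product, so this circle is an ellipse. Hence $F_w$ satisfies the parallelogram law, and is Euclidean. ∎

*Proof of Proposition 1.* Extend $g$ to be homogeneous of degree $-m$. Every Euclidean norm on $w^\perp$ has the form $\theta\mapsto\mathbb E|\theta\cdot y|$ for a centered Gaussian $y$ in $w^\perp$. In polar coordinates, this equals $\int|\theta\cdot z|\,q_w(z)^{-m/2}dz$ for a positive definite quadratic form $q_w$. By Lemma C.3 and (F1), for almost every $w$, either $g=0$ almost everywhere on $w^\perp$, or $g=q_w^{-m/2}$ almost everywhere on $w^\perp$.

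Draw $w$ from a standard Gaussian, and then draw independent standard Gaussians $z,z'$ in $w^\perp$. The pair $(z,z')$ is rotation invariant, and its Gram matrix has a positive density because $m-1\ge2$. So its law has the same null sets as Lebesgue measure on $\mathbb R^{2m}$.

For almost every pair, then, $g(z)=0$ if and only if $g(z')=0$. Thus $g>0$ almost everywhere, and $q=g^{-2/m}$ satisfies
$$q(z+z')+q(z-z')=2q(z)+2q(z')\qquad\text{for almost every }(z,z').\tag{12}$$

Choose $K$ such that, inside the ball of radius $2$, the set $\{q>K\}$ has less than half the volume of the unit ball. The inequality $q(y)\le2q(z)+2q(y-z)$ then gives $q\le4K$ almost everywhere on the unit ball. By homogeneity, $q$ is locally integrable.

We may now take distributional Hessians of (12) in $z$ and in $z'$. The left sides agree, so $\nabla^2q(z)=\nabla^2q(z')$, and $\nabla^2q$ is constant. By homogeneity, $q$ agrees almost everywhere with a positive semidefinite quadratic form. This form is definite, because $q^{-m/2}$ would not be integrable near a zero on the sphere. Hence $g$ is an angular Gaussian density. ∎

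## D Proof of Proposition 2

Let $\mu$ be the angular law of $P$, and let $S$ be its support.

*Step 1: the marginal on $x^\perp$ is angularly Gaussian for every $x\in S$.* Take $x_j\to x$ for which this holds, with covariances $\Sigma_j$ of trace one. Pass to a subsequence with $\Sigma_j\to\Sigma$. By weak convergence, the marginal on $x^\perp$ has the angular law of $N(0,\Sigma)$. That marginal has a density, so the range of $\Sigma$ is $x^\perp$.

*Step 2: for each unit vector $x_0$, the cap of radius $\varepsilon$ around $x_0$ has mass $O(\varepsilon^{k-2})$.* Project along some $x\in S$ with $x\neq\pm x_0$. The cap is mapped into a cap of radius $O(\varepsilon)$ in a sphere of dimension $k-2$. By Step 1, the projected law has a bounded density there.

*Step 3: every hyperplane $\theta^\perp$ meets $S$.* Suppose not. Rescale the inputs so that they lie in the affine hyperplane $H=\{z:\theta\cdot z=1\}$. Their support in $H$ is then compact. Take a ball in $H$, of radius $r$, that contains the support and touches it at a point $x_0$.

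The projection along $x_0$ is a linear isomorphism from $\theta^\perp$ to $x_0^\perp$, and it sends $z-x_0$ to the projection of $z$. By Step 1, $z-x_0$ is therefore angularly Gaussian in $\theta^\perp$. So there is $c>0$ such that, with probability at least $c\varepsilon$, this vector makes an angle at most $\varepsilon$ with the tangent hyperplane of the ball at $x_0$. On that event $\|z-x_0\|\le2r\varepsilon$. This contradicts Step 2, since $k-2\ge2$.

*Step 4: gluing.* Define
$$q(\theta)=\exp\Big(2\int\log|\theta\cdot z|\,d\mu(z)\Big).$$
Let $x\in S$, let $\Pi$ be the projection onto $x^\perp$, and let $0\neq\theta\in x^\perp$. Then
$$\log|\theta\cdot z|=\log\|\Pi z\|+\log\big|\theta\cdot\Pi z/\|\Pi z\|\big|.$$
The first term is integrable by Step 2. By Step 1, the mean of the second is $\frac12\log(\theta^\top\Sigma_x\theta)$ plus a constant, where $\Sigma_x$ is a covariance for the marginal. So $q$ is a positive definite quadratic form on $x^\perp$ for every $x\in S$.

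Choose a basis $x_1,\dots,x_k$ from $S$, with dual basis $b_1,\dots,b_k$. Let $q_0$ be the quadratic form that agrees with $q$ at all $b_i$ and $b_i+b_j$. Then $q=q_0$ on every $x_i^\perp$.

For any $x\in S$, the spaces $x_i^\perp$ cut out at least $k-1\ge3$ distinct hyperplanes in $x^\perp$. A quadratic form that vanishes on three distinct hyperplanes is zero. Hence $q=q_0$ on $x^\perp$, and by Step 3 everywhere.

So $q(\theta)=\theta^\top\Sigma\theta$ for some $\Sigma\succ0$. The logarithmic transforms of $\mu$ and of the angular law of $N(0,\Sigma)$ then differ by a constant. Both measures have mass one, so they coincide by (F1). ∎

## E Proof of Proposition 3

If $\mu$ is invariant, then $D(w,w_*)$ depends only on $\alpha(w,w_*)$. By additivity along arcs, it is nondecreasing in that angle, and Theorem 1(a) applies.

Conversely, assume monotonicity and let $\|w_*\|=1$. The student $A_0$ depends continuously on the lines spanned by the inputs, and $\mu$ has full support. So monotonicity holds for all linearly independent inputs with $\hat w\ne0$.

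For $\zeta\perp w_*$, put $r(\zeta)=D(w_*+\zeta,w_*)$. Given $\zeta\neq0$, obtain $\zeta'$ by rotating $\zeta$ within $w_*^\perp$ through a small angle $\varepsilon$ and multiplying by $\cos\varepsilon$. Then $\zeta-\zeta'\perp\zeta'$.

Take $x_1=w_*+\zeta$ and $x_{n+1}=w_*+\zeta'$. Choose the remaining $n-1\le d-3$ inputs linearly independent and orthogonal to $w_*,\zeta,\zeta'$. Then $\hat w$ points along $x_1$ before the last example is added. It points along $x_{n+1}$ afterwards, because $x_1-x_{n+1}$ is orthogonal to both $w_*$ and $x_{n+1}$. Thus $r(\zeta')\le r(\zeta)$.

Perform $K$ such steps with $\varepsilon=\beta/K$, and let $K\to\infty$. Since $\cos^K(\beta/K)\to1$, rotating $\zeta$ through any angle $\beta$ cannot increase $r$. So $r$ depends only on $\|\zeta\|$. By continuity and the identity $D(-w,w_*)=1-D(w,w_*)$, the function
$$w\mapsto1-2D(w,w_*)=\int\operatorname{sgn}(w\cdot z)\operatorname{sgn}(w_*\cdot z)\,d\mu(z)$$
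is invariant under the orthogonal maps that fix $w_*$. By (F1), so is the odd measure $\operatorname{sgn}(w_*\cdot z)\,d\mu$, and therefore so is $\mu$. ∎
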